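\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\def\E{\mathsf{E}}
\def\prob{\mathsf{Pr}}
\def\var{\mathsf{Var}}
\def\Reals{\mathbb{R}}
\def\tp{^{\top}}
\def\dev#1{[\![#1]\!]}
\def\rx{\varepsilon}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\cU{\mathcal{U}}
\def\uc{u^{\rm c}}
\def\uf{u^{\rm f}}

\begin{document}

\begin{center}
  {\Large\bf Exact asymptotics of the local stochastic Lipschitz
    coefficient with application to Lasso for high dimensional
    generalized linear models}\\[1em]
  Short title: Exact LSL and Lasso\\[1em]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The tuning parameter of Lasso for a generalized linear model is
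  governed by the random local Lipschitz coefficient of the centered
  empirical loss.  For general losses, the known tail bounds on this
  coefficient are sharp at best up to a constant factor.  We determine
  its worst case quantiles to first order.  With $N$ observations, $p$
  fixed covariates bounded by 1, and 1-Lipschitz losses whose
  curvature may be large, the answer is
  $\sqrt{2N\max\{\ln p,\frac43\ln(p/N)\}}$, apart from explicit terms
  for the confidence level and the size of the parameter domain.  Thus
  nonlinearity costs nothing up to $p=N^4$ and has a definite cost
  beyond.  For moderate curvature there is no such transition, even
  under random designs.  Bounds are also given for Taylor remainders
  of every order.
\end{abstract}

\section{Introduction} \label{sec:intro}
Consider independent pairs $(Y_i,Z_i)$, $i\le N$, of responses and
covariates, a feature map $h=(h_1,\ldots,h_p)$ with
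$|h_j(Z_i)|\le d_j$, and loss functions $\gamma_i(t,y)$ that need not
be convex.  The design is called fixed if the $Z_i$ are nonrandom.
Given a point $\theta$ in a parameter domain $D_0\subset\Reals^p$, put
\begin{align} \label{eq:L}
  \cL=\sup_{v\in D_0,\,v\ne\theta}
  \frac{\bigl|\sum_{i\le N}\dev{\gamma_i(h(Z_i)\tp v,Y_i)
      -\gamma_i(h(Z_i)\tp\theta,Y_i)}\bigr|}
  {\sum_{j\le p}d_j|v_j-\theta_j|},
\end{align}
where $\dev X=X-\E X$.  Chi \cite{chi:a} called a bound
$\prob\{\cL>M\}\le q$ a local stochastic Lipschitz (LSL) condition,
and showed that it gives Lasso a tuning parameter and an error bound
proportional to $M$.  This article asks how small $M$ can be.

Suppose $\partial\gamma_i/\partial t$ is bounded by $F_1$ and is
$F_2$-Lipschitz, and the denominator in \eqref{eq:L} is at most $R$.
For linear losses, Hoeffding's inequality gives
$M=F_1\sqrt{2N\ln(2p/q)}$.  The main theorem of \cite{chi:a} bounds
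the Taylor remainders of the centered loss, and leads to $M$ of order
$(F_1+F_2R)\sqrt{N\ln(p/q)}$; see \cite{chi:b} for several linear
predictors.  It is now known that the factor $F_2R$ can be avoided by
combining symmetrization and contraction \cite{lt} with peeling.  With
the denominator in \eqref{eq:L} truncated from below, van de Geer
\cite{vdg} obtains the order $F_1\sqrt{N\ln p}$, and Beyhum and
Portier \cite[Proposition 3]{bp} obtain $16F_1\sqrt{N\ln(4Np)}$.
Related bounds on gradients are in \cite{mbm}.

Even on a single $\ell_1$ ball, these methods give twice the value for
linear losses \cite{kst}.  Khribch and Ch\'erief-Abdellatif
\cite[Corollary 7]{kc} remove the factor 2 when each summand is a
bounded centered scalar times a nonrandom contraction, but a general
centered loss does not have this form.  Gaussian approximation through
a single net \cite{cck} does not settle the question either, because
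sufficiently fine nets of the ball are too large when $p\gg N$.

We find the exact answer to first order.  Let $\rho=F_2R/F_1$, and let
$M^*$ be the smallest $M$ that is valid for all fixed design models
with the given constants.  Under mild growth conditions, if
$\rho\ge\sqrt N$, then
\begin{align} \label{eq:main}
  M^*\sim F_1\sqrt{2N\left[
      \max\Bigl\{\ln p,\ \frac43\ln\frac pN\Bigr\}
      +\ln\ln\rho+\ln\frac1q\right]}.
\end{align}
The maximum switches from its first to its second term at $p=N^4$.  In
particular, the factor 2 can always be lowered to $2/\sqrt3$, and not
always further.  If $\rho$ is polynomially smaller than
$\sqrt{N/\ln(p/q)}$, then the second term is absent, and the value for
linear losses is valid to first order for fixed and random designs
alike.

Section \ref{sec:lip} states the upper bounds, first for Taylor
remainders and then for $\cL$, followed by the matching lower bounds.
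Section \ref{sec:lasso} applies them to Lasso.  The proofs are
collected in Section \ref{sec:proof}.

\subsection{Notation}
Write $|v|_d=\sum_{j\le p}d_j|v_j|$ and $\ln^+x=\ln\max(1,x)$.  The
$\ell_s$ norm is $\|\cdot\|_s$, and $\|v\|_0$ is the number of nonzero
coordinates of $v$.  The oscillation of a function on a set is its
supremum minus its infimum there.  Throughout, $\rx_1,\rx_2,\ldots$
are independent symmetric signs.  Asymptotic statements refer to an
arbitrary sequence of models indexed by $N\to\infty$, so they are
uniform over all models with the same constants.

\subsection{Notes}
Several ingredients are borrowed.  Replacing summands one at a time
inside a smoothed maximum is Lindeberg's method, as used in
\cite{chatterjee}.  Nested smoothed maxima with one temperature per
level appear in spin glass theory \cite{guerra}, and multiscale
exponential weights in online regression \cite{gg}.  Our nets come
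from Maurey's sampling argument \cite{pisier}.  The use of a drift to
handle an exponential moment is modeled on \cite{bd}.  The number
$2/\sqrt3$ is the constant in the classical comparison of Gini's mean
difference with the standard deviation \cite{glasser}, and our lower
bound uses truncated importance weights, as in \cite{cd}.  The main new
step is a comparison with a process in which the large coordinates of
$v-\theta$ are multiplied by signs and the small ones by uniform
variables.

Some cases are left open.  For fixed designs with $p>N^4$, our bounds
do not match in the critical range of $\rho$ around
$\sqrt{N/\ln(p/q)}$.  For random designs with $\rho\ge\sqrt N$ and
$p>N^{4/3}$, they may differ by a factor up to $\sqrt3$.  We do not
claim optimal constants for remainders of order $m\ge2$, and we do not
treat the square loss with Gaussian noise, which is also studied in
\cite{chi:a}.

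\section{Exact local stochastic Lipschitz condition} \label{sec:lip}

\subsection{Upper bounds for general loss functions}
The first three assumptions are those of \cite{chi:a}, except that $R$
need only bound the radius of $D_0$ about $\theta$ rather than its
diameter.

\begin{assumption}[Regularity] \label{a:reg}
  For an integer $m\ge0$, open intervals $\cU_i$ and constants
  $F_m,F_{m+1}\in(0,\infty)$, almost surely each
  $t\mapsto\gamma_i(t,Y_i)$ has an $m$-th derivative on $\cU_i$ that
  is $F_{m+1}$-Lipschitz and at most $F_m$ in absolute value.
\end{assumption}

\begin{assumption}[Boundedness] \label{a:bdd}
  For constants $d_j\in(0,\infty)$, almost surely $|h_j(Z_i)|\le d_j$
  for all $i\le N$ and $j\le p$.
\end{assumption}

\begin{assumption}[Parameter Domain] \label{a:dom}
  Almost surely $h(Z_i)\tp v\in\cU_i$ for all $i\le N$ and $v\in D_0$.
  Moreover, $\theta\in D_0$ and $|v-\theta|_d\le R$ on $D_0$, where
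  $R\in(0,\infty)$.
\end{assumption}

Put
\begin{align*}
  \rho&=0, & \Lambda&=F_1R && \text{if } m=0,\\
  \rho&=F_{m+1}R/F_m, & \Lambda&=\min(2mF_m,\,F_{m+1}R)/m!
  && \text{if } m\ge1,
\end{align*}
and, for $c\ge1$ and $q\in(0,1)$,
\begin{align} \label{eq:I}
  H_c=\max\{\ln p,\ c\ln(p/N)\},\qquad
  I_c=H_c+\ln\frac{1+\ln^+\rho}{q}.
\end{align}
Then $I_1\le I_c\le cI_1$.  The asymptotic results need one more
condition.

\begin{assumption}[Growth] \label{a:growth}
  The order $m$ is fixed, while $q$, $p$ and all other parameters may
  depend on $N$.  As $N\to\infty$, $I_1\to\infty$ and $I_1\le N^a$ for
  a constant $a<1$.
\end{assumption}

Let $c_0=4/3$ if the design is fixed and $c_0=4$ otherwise.  In the
next two theorems,
\begin{align} \label{eq:c}
  c=\begin{cases}
    1 & \text{if $m\ge2$},\\
    1 & \text{if $m=1$ and $\rho\le(N/I_1)^b$ for a constant
      $b\in(0,1/2)$},\\
    c_0 & \text{otherwise}.
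  \end{cases}
\end{align}
The terms of the expansion below are understood to be integrable, and
$\xi(\theta)=0$.

\begin{theorem} \label{thm:taylor}
  Under Assumptions \ref{a:reg} -- \ref{a:dom}, define $\xi(v)$,
  $v\in D_0$, by
  \begin{align*}
    \sum_{i\le N}\dev{\gamma_i(h(Z_i)\tp v,Y_i)}
    &=\sum_{k=0}^m\frac1{k!}\sum_{i\le N}
    \dev{\partial_t^k\gamma_i(h(Z_i)\tp\theta,Y_i)\,
      (h(Z_i)\tp(v-\theta))^k}\\
    &\qquad+\xi(v)\,|v-\theta|_d^m.
  \end{align*}
  Let $\epsilon>0$.
  \begin{itemize}
  \item[(a)] Let $V$ be a constant such that
    $\max_j\sum_i[h_j(Z_i)/d_j]^2\le V$ almost surely, for example
    $V=N$, and let $J=1+m(1+\ln^+\rho)/\epsilon$.  For all $N$ and
    $q\in(0,1)$,
    $$
    \prob\Bigl\{\sup_{v\in D_0}|\xi(v)|>
    e^\epsilon\Lambda\sqrt{2c_0V\ln(4pJ/q)}\Bigr\}\le q.
    $$
  \item[(b)] If Assumption \ref{a:growth} also holds, then for all
    large $N$,
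    $$
    \prob\Bigl\{\sup_{v\in D_0}|\xi(v)|>
    (1+\epsilon)\Lambda\sqrt{2NI_c}\Bigr\}\le q.
    $$
  \end{itemize}
\end{theorem}

The process $\xi$ is the one in \cite[Theorem 2.1]{chi:a}, where its
bound grows linearly in $R$ and contains a Bernstein term.  Here there
is no such term, and for $m\ge1$ the growth is $\sqrt{\ln\ln R}$.
With $c_0=4$, part (a) is what a careful use of the usual peeling
argument gives.  The contributions are the value $4/3$ in (a), and
part (b).

The coefficient $\cL$ contains the linear term of the expansion as
well as the remainder.  Adding separate bounds for the two would lose
a constant factor, so they are treated together.

\begin{theorem} \label{thm:lsl}
  Under Assumptions \ref{a:reg} -- \ref{a:growth} with $m=1$, for
  every $\epsilon>0$ and all large $N$,
  $$
  \prob\bigl\{\cL>(1+\epsilon)F_1\sqrt{2NI_c}\bigr\}\le q.
  $$
\end{theorem}

Whatever the size of $\rho$, we have $I_c=I_1$ if $p\le N^{4/3}$, or
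if the design is fixed and $p\le N^4$.

\subsection{Lower bounds}
The next result shows that the terms in \eqref{eq:I} have the correct
coefficients, all at the same time.

\begin{theorem} \label{thm:lower}
  Let $p,q,R,F_m,F_{m+1}$ satisfy Assumption \ref{a:growth}, with
  $q\le1/2$ and $\ln\ln N=o(I_1)$.  Fix $\epsilon\in(0,1)$.  In each
  case below and for all large $N$, there is a fixed design model
  satisfying Assumptions \ref{a:reg} -- \ref{a:dom}, with i.i.d.\
  responses and a common loss function, in which the stated inequality
  has probability greater than $q$.
  \begin{itemize}
  \item[(a)] If $m=1$: \ $\cL>(1-\epsilon)F_1\sqrt{2NI_1}$.
  \item[(b)] If $m=1$ and $\rho\sqrt{I_1/N}\to\infty$: \
    $\cL>(1-\epsilon)F_1\sqrt{2NI_{4/3}}$.
  \item[(c)] If $m=0$ and $F_0\ge F_1R$: \
    $\sup|\xi|>(1-\epsilon)\Lambda\sqrt{2NI_{4/3}}$.
  \item[(d)] If $m=1$, $\rho\to\infty$ and $\rho\le N$: \
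    $\sup|\xi|>(1-\epsilon)\Lambda\sqrt{2NI_1}$.
  \end{itemize}
\end{theorem}

Theorem \ref{thm:lsl} and part (b) give \eqref{eq:main}.  By part (a),
Theorem \ref{thm:lsl} is also exact to first order whenever $I_c=I_1$.
Parts (c) and (d) show the same for Theorem \ref{thm:taylor}(b) when
$m=0$ and the design is fixed, and when $m=1$, $c=1$ and
$\rho\to\infty$.

The threshold $p=N^4$ has an informal explanation.  The supremum in
\eqref{eq:L} can select the best single column of the design, which
yields $\ln p$.  It can also average about $N$ columns so as to steer
each $h(Z_i)\tp v$ to a sharp peak of the $i$-th loss.  This raises
the effective variance from 1 to $4/3$, but lowers the available
entropy from $\ln p$ to $\ln(p/N)$.  The upper bound says that nothing
does better than these two strategies.

\section{An application to the tuning of Lasso} \label{sec:lasso}
Take $d_1=\cdots=d_p=1$.  Suppose that $\theta$ minimizes
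$L(v)=\sum_i\E\gamma_i(h(Z_i)\tp v,Y_i)$ over $D_0$, and let
$$
\widehat\theta\in\mathop{\arg\min}_{v\in D_0}
\Bigl\{\sum_{i\le N}\gamma_i(h(Z_i)\tp v,Y_i)
+\lambda_N\|v\|_1\Bigr\}.
$$
Denote by $A$ the support of $\theta$, and by $w_A$ the restriction of
$w$ to $A$.  The passage from the LSL condition to an error bound is
standard \cite{brt,chi:a}.  What is new below is the value of $M$.

\begin{theorem} \label{thm:lasso}
  Under the conditions of Theorem \ref{thm:lsl}, suppose there are
  $K>1$ and $C_\gamma>0$ such that
  $L(\theta+w)-L(\theta)\ge C_\gamma N\|w\|_2^2$ whenever
  $\theta+w\in D_0$ and $\|w_{A^c}\|_1\le K\|w_A\|_1$.  Set
  $$
  M=(1+\epsilon)F_1\sqrt{2NI_c},\qquad \lambda_N=\frac{K+1}{K-1}\,M.
  $$
  Then for large $N$, with probability at least $1-q$,
  $$
  \|\widehat\theta-\theta\|_2\le
  \frac{2K}{C_\gamma(K-1)}\times\frac{M\sqrt{\|\theta\|_0}}{N}.
  $$
\end{theorem}

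\begin{example} \rm
  Likelihood estimation with Cauchy errors uses the nonconvex loss
  $\ln(1+(y-t)^2)$, for which $F_1=1$ and $F_2=2$.  Fix $q$ and let
  $N\le p\le e^{\sqrt N}$.  If $R\le N^{1/5}$, one can take
  $M=(1+o(1))\sqrt{2N\ln p}$ for any design with entries in $[-1,1]$,
  fixed or random.  This is the universal threshold of linear
  regression.  For fixed designs with $p\le N^4$, it remains valid
  when $R$ is any power of $N$.  By comparison, for designs with
  entries $\pm1$, the value in \cite{chi:a} exceeds
  $8R\sqrt{2N\ln p}$.  \qed
\end{example}

\section{Proofs} \label{sec:proof}
The results of Section \ref{sec:lip} reduce to the following problem.
Let $(x_i,g_i)$, $i\le N$, be independent, where $x_i\in[-1,1]^p$ and
$g_i:\Reals\to\Reals$ is a random 1-Lipschitz function with
$g_i(0)=0$.  The design is fixed if the $x_i$ are nonrandom.  Put
\begin{align} \label{eq:S}
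  G_i(u)=\dev{g_i(x_i\tp u)},\qquad
  S=\sup_{\|u\|_1\le1}\sum_{i\le N}G_i(u).
\end{align}

\subsection{Proofs for Section \ref{sec:lip}}
We need three lemmas on $S$, which are proved in Section
\ref{sec:lemmas}.  Most of the work is in the second.

\begin{lemma} \label{lem:finite}
  If $\max_j\sum_ix_{ij}^2\le V$ almost surely, then
  $\prob\{S>\sqrt{2c_0V\ln(2p/q)}\}\le q$ for all $q\in(0,1)$.
\end{lemma}

\begin{lemma} \label{lem:upper}
  Let $I\to\infty$ with $\ln p\le I=O(N^a)$, $a<1$.  Either let
  $c=c_0$, or let $c=1$ and assume that each $g_i'$ is Lipschitz with
  a common nonrandom constant $O((N/I)^b)$, $0<b<1/2$.  Then for every
  $\epsilon>0$ and all large $N$, uniformly in the laws of the
  $(x_i,g_i)$,
  $$
  \prob\{S>(1+\epsilon)\sqrt{2NI}\}\le\exp\{H_c-(1+\epsilon)I\}.
  $$
\end{lemma}

\begin{lemma} \label{lem:lower}
  Let $c\in\{1,4/3\}$ and $\ell>0$, and suppose that
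  $I=H_c+\ell\to\infty$ and $I=o(N)$.  For every $\epsilon\in(0,1)$
  and all large $N$, there are fixed $x_i\in\{-1,1\}^p$ and i.i.d.\
  $g_i$ such that
  $$
  \prob\{S>(1-\epsilon)\sqrt{2NI}\}\ge\min(3/4,\ 3e^{-\ell}).
  $$
  If $c=1$, one can take $g_i(t)=\rx_it$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:taylor}]
  Let $x_{ij}=h_j(Z_i)/d_j$ and $u_j=d_j(v_j-\theta_j)$, so that
  $\|u\|_1\le R$.  Let $f_i(t)=\gamma_i(h(Z_i)\tp\theta+t,Y_i)$, which
  is defined on an interval containing 0, and let
  $\varphi_i(t)=f_i(t)-\sum_{k=0}^mf_i^{(k)}(0)t^k/k!$.  Then
  $$
  \xi(v)\|u\|_1^m=\sum_{i\le N}\dev{\varphi_i(x_i\tp u)}.
  $$
  If $m=0$, extend $g_i(t)=\varphi_i(Rt)/\Lambda$ to a 1-Lipschitz
  function on $\Reals$, constant on each side of its interval.  Both
  parts follow from Lemmas \ref{lem:finite} and \ref{lem:upper}
  applied to $g_i$ and $-g_i$, with $I=I_c$.

  Let $m\ge1$.  For $0<r\le R$ put
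  $\Lambda(r)=\min(2mF_m,F_{m+1}r)/m!$, so that
  \begin{align} \label{eq:ratio}
    \Lambda(r)/\Lambda\le\min\{1,\ \max(1,\rho)\,r/R\}.
  \end{align}
  Since $|\varphi_i^{(m)}(t)|\le\min(2F_m,F_{m+1}|t|)$ and the lower
  derivatives vanish at 0, integration gives, for $|t|\le r$,
  $$
  |\varphi_i'(t)|\le r^{m-1}\Lambda(r),\qquad\text{and}\qquad
  |\varphi_i''(t)|\le mr^{m-2}\Lambda(r)\quad\text{if } m\ge2.
  $$
  Thus $g_i(t)=\varphi_i(rt)/[r^m\Lambda(r)]$ is 1-Lipschitz on the
  part of $[-1,1]$ where it is defined.  Its derivative is Lipschitz
  with constant $m$ if $m\ge2$, and $\max(1,\rho)$ if $m=1$.  Extend
  $g_i$ to $\Reals$ by keeping $g_i'$ constant on each side, which
  preserves these bounds.  Let $S(r)$ be the larger of the suprema
  \eqref{eq:S} for $g_i$ and $-g_i$.  With $r_j=Re^{-j\epsilon/m}$,
  $j\ge0$,
  \begin{align} \label{eq:shell}
    |\xi(v)|\le e^\epsilon\Lambda(r_j)S(r_j)
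    \qquad\text{if } r_{j+1}<\|u\|_1\le r_j.
  \end{align}

  (a) Let $y_j=\Lambda(r_j)/\Lambda$.  By \eqref{eq:ratio},
  $$
  \sum_{j\ge0}y_j\le1+\int_0^\infty
  \min\{1,e^{\ln^+\rho-s\epsilon/m}\}\,ds=J.
  $$
  Apply Lemma \ref{lem:finite} at level $qy_j/(2J)$ for each $j$ and
  each sign.  With probability at least $1-q$, for all $j$,
  $$
  y_jS(r_j)\le y_j\sqrt{2c_0V\ln[4pJ/(qy_j)]}
  \le\sqrt{2c_0V\ln(4pJ/q)},
  $$
  because $y^2(s-\ln y)$ increases on $(0,1]$ when $s\ge1/2$.  Now use
  \eqref{eq:shell}.

  (b) Take $\epsilon<1/6$ and $r_*=\epsilon R/\max(1,\rho)$.  There
  are $O(1+\ln^+\rho)$ indices with $r_j\ge r_*$.  For each of them,
  Lemma \ref{lem:upper} gives
  $$
  \prob\{S(r_j)>(1+\epsilon)\sqrt{2NI_c}\}
  \le\frac{2qe^{-\epsilon I_c}}{1+\ln^+\rho}.
  $$
  So for large $N$, with probability at least $1-q/3$,
  \begin{align} \label{eq:outer}
    |\xi(v)|\le e^\epsilon(1+\epsilon)\Lambda\sqrt{2NI_c}
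    \qquad\text{whenever } \|u\|_1\ge r_*.
  \end{align}
  On the rest of $D_0$, use (a) with $(r_*,q/3,1)$ in place of
  $(R,q,\epsilon)$.  There $J=1+m$, and
  $\Lambda(r_*)\le\epsilon\Lambda$ by \eqref{eq:ratio}.  Since
  $e\sqrt{c_0}<6$, for large $N$, with probability at least $1-q/3$,
  \begin{align} \label{eq:inner}
    |\xi(v)|\le6\epsilon\Lambda\sqrt{2NI_c}
    \qquad\text{whenever } \|u\|_1\le r_*.
  \end{align}
  As $\epsilon$ can be arbitrarily small, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsl}]
  Keep the notation above.  The function
  $g_i(t)=[f_i(rt)-f_i(0)]/(rF_1)$ is 1-Lipschitz and has a
  $\rho$-Lipschitz derivative.  By the argument for \eqref{eq:outer},
  with probability at least $1-q/3$, the ratio in \eqref{eq:L} is at
  most $e^\epsilon(1+\epsilon)F_1\sqrt{2NI_c}$ whenever
  $\|u\|_1\ge r_*$.  For $\|u\|_1\le r_*$, the ratio is at most
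  $$
  \max_{j\le p}\Bigl|\sum_{i\le N}\dev{f_i'(0)x_{ij}}\Bigr|+|\xi(v)|.
  $$
  By Hoeffding's inequality, \eqref{eq:inner} and $\Lambda\le2F_1$,
  with probability at least $1-2q/3$ this is bounded by
  $F_1\sqrt{2N\ln(6p/q)}+12\epsilon F_1\sqrt{2NI_c}$.  Finally,
  $\ln(6p/q)\le(1+o(1))I_c$ and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  By rescaling, assume $F_1=R=1$, so that $F_2=\rho$ if $m=1$.  Take
  $\theta=0$, $d_j=1$ and $D_0$ the unit $\ell_1$ ball.  Let
  $h(Z_i)=x_i$ be the design from Lemma \ref{lem:lower}, which we use
  with $\epsilon/2$ in place of $\epsilon$.

  For (a) take $c=1$, and for (b) take $c=4/3$.  Let
  $$
  J=\max\{1,\ \lceil\ln\rho/\ln N-1/2\rceil\},\qquad \ell=\ln(J/q).
  $$
  For $N\ge3$ we have $J\le1+\ln^+\rho\le3J\ln N$, so
  $I=H_c+\ell\sim I_c$.  Let $g_{ik}$, $0\le k<J$, be independent
  copies of the $g_i$ in the lemma, and let $Y_i$ list the variables
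  that define them.  The corresponding suprema $S_k$ are independent.
  Hence $\max_kS_k>(1-\epsilon/2)\sqrt{2NI}$ with probability at least
  $\min(3/4,1-e^{-3q})>q$.

  We place the $k$-th copy at scale $r_k=N^{-k}$.  Define $f_i$ by
  $f_i(0)=0$ and $f_i'(t)=g_{ik}'(t/r_k)$ a.e., where $k$ is the
  largest index below $J$ with $|t|\le r_k$, and $k=0$ if $|t|>1$.
  Then $f_i$ is 1-Lipschitz, and
  $$
  |f_i(t)-r_kg_{ik}(t/r_k)|\le2r_k/N\qquad\text{for } |t|\le r_k,\
  0\le k<J.
  $$
  Let $\gamma_i(t,Y_i)$ be the average of $f_i$ over
  $[t-1/\rho,t+1/\rho]$.  Its derivative is bounded by 1 and is
  $\rho$-Lipschitz, and it differs from $f_i$ by at most $1/(2\rho)$.
  Restricting \eqref{eq:L} to $\|v\|_1\le r_k$ gives
  $$
  \cL\ge S_k-4-2N/(\rho r_k).
  $$
  If $J\ge2$, then $\rho r_k\ge\sqrt N$, so the subtracted terms are
  $o(\sqrt{NI})$.  If $J=1$, the same holds in (b) by assumption,
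  while in (a) $f_i$ is linear and $\cL=S_0$.  This proves (a) and (b).

  For (c) and (d), use $\ell=\ln(1/q)$ and note that
  $\min(3/4,3q)>q$.  In (c), take $c=4/3$, and let $\gamma_i(t,Y_i)$
  equal $g_i(t)$ on $[-1,1]$ and be constant on each side.  Then
  $\sup|\xi|\ge S$.  In (d), take $c=1$, so that $I\sim I_1$, and let
  $\partial_t\gamma_i(t,Y_i)=\rx_i\min(1,\rho|t|-1)$.  For $\rho\ge2$
  we have $\Lambda=2$ and $\varphi_i(\pm1)=\pm\rx_i(2-2/\rho)$.
  Evaluating $\xi$ at the coordinate vectors gives
  $\sup|\xi|\ge(2-2/\rho)S$.
\end{proof}

\subsection{Proof for Section \ref{sec:lasso}}
\begin{proof}[Proof of Theorem \ref{thm:lasso}]
  Let $w=\widehat\theta-\theta$.  On the event $\cL\le M$, comparing
  the Lasso criterion at $\widehat\theta$ and $\theta$ gives
  \begin{align*}
    0\le L(\widehat\theta)-L(\theta)
    &\le M\|w\|_1+\lambda_N(\|\theta\|_1-\|\widehat\theta\|_1)\\
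    &\le\frac{2M}{K-1}\bigl(K\|w_A\|_1-\|w_{A^c}\|_1\bigr).
  \end{align*}
  So $w$ satisfies the cone condition, and
  $C_\gamma N\|w\|_2^2\le2KM\sqrt{\|\theta\|_0}\,\|w\|_2/(K-1)$.
\end{proof}

\subsection{Proofs of the lemmas} \label{sec:lemmas}
Let $(\rx_i,\eta_i)$ be i.i.d.\ pairs, independent of everything else,
chosen as follows.  For a fixed design, $\eta_i$ is uniform on
$[-2,2]$ and $\rx_i$ is its sign.  Otherwise, given $\rx_i$, let
$\eta_i=2\rx_i$ with probability $3/4$ and $\eta_i=-2\rx_i$ with
probability $1/4$.  In both cases,
\begin{align} \label{eq:eta}
  \E(\eta_i\,|\,\rx_i)=\rx_i,\qquad \E\eta_i^2=c_0,\qquad
  \E e^{s\eta_i}\le e^{c_0s^2/2}.
\end{align}
The following inequality takes the place of symmetrization and
contraction.

\begin{lemma} \label{lem:replace}
  For any finite family of points $(A_k,u_k)\in\Reals\times\Reals^p$,
  $$
  \E\max_k\{A_k+G_i(u_k)\}\le\E\max_k\{A_k+\eta_ix_i\tp u_k\}.
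  $$
\end{lemma}

\begin{proof}
  Write $t_k=x_i\tp u_k$.  Let $\iota$ be the first maximizing index
  on the left, and $\iota'$ a copy of $\iota$ independent of
  $(x_i,g_i)$.  The left side equals
  \begin{align} \label{eq:gini}
    \E[A_\iota+g_i(t_\iota)-g_i(t_{\iota'})]
    \le\E[(A_\iota+A_{\iota'})/2+|t_\iota-t_{\iota'}|].
  \end{align}
  The last integrand is at most
  $\frac12\max_k(A_k+2t_k)+\frac12\max_k(A_k-2t_k)$, which proves the
  lemma for random designs.

  For a fixed design the $t_k$ are constants, so the right side of
  \eqref{eq:gini} depends only on the law of $\iota$.  Realize $\iota$
  as a function of $\eta_i$ in such a way that $t_\iota$ is
  nondecreasing in $\eta_i$, and $\iota'$ as the same function of an
  independent copy $\eta'$.  Since
  $\E[{\rm sign}(\eta_i-\eta')\,|\,\eta_i]=\eta_i/2$,
  $$
  \E|t_\iota-t_{\iota'}|
  =\E[{\rm sign}(\eta_i-\eta')(t_\iota-t_{\iota'})]
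  =\E[\eta_it_\iota].
  $$
  So the right side of \eqref{eq:gini} is
  $\E[A_\iota+\eta_it_\iota]\le\E\max_k(A_k+\eta_it_k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
  Let $S'=\max_j|\sum_i\eta_ix_{ij}|$ and $s\in\Reals$.  Consider the
  points $(0,u)$, with $u$ in a finite subset of the unit ball,
  together with $(s,0)$.  Using Lemma \ref{lem:replace} conditionally
  on the other summands, replace $G_i(u)$ by $\eta_ix_i\tp u$ for
  $i=1,\ldots,N$.  Letting the subset increase to a dense set, we get
  $\E(S-s)_+\le\E(S'-s)_+$.  For $\lambda>0$,
  $e^{\lambda y}=\int\lambda^2e^{\lambda s}(y-s)_+\,ds$.  Hence
  $\E e^{\lambda S}\le\E e^{\lambda S'}\le2p\,e^{c_0V\lambda^2/2}$ by
  \eqref{eq:eta}, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
  Let $\lambda=\sqrt{2I/N}$, which tends to 0 at least as fast as a
  negative power of $N$.  Since $\lambda\sqrt{2NI}=2I$, by Markov's
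  inequality it suffices to prove
  \begin{align} \label{eq:mgf}
    \ln\E e^{\lambda S}\le H_c+I+o(I).
  \end{align}
  Note that $N\lambda^2=2I$, so a nonrandom error $o(N\lambda)$ in $S$
  is harmless.  We call the alternative $c=1$ the smooth case.

  Fix $\kappa\in(1,2)$ and an integer $n\ge2$, and let
  $\alpha_l=1-(2/3)^l$.  In the smooth case, take $n$ so large that
  $2\alpha_n>1+2b$.  Set $\delta_{-1}=\delta_0=1$, $\beta_{-1}=0$,
  $\beta_0=\lambda$, and
  $$
  \delta_l=\lambda^{\alpha_l},\quad
  \beta_l=\lambda\delta_l^{-2}\ln^2N\quad(1\le l\le n),\qquad
  k=\lceil\delta_n^{-2}\rceil.
  $$
  For large $N$ the $\beta_l$ increase with $l$.  Since
  $1-2\alpha_l+\alpha_{l-1}>0$,
  \begin{align} \label{eq:tau}
    \tau:=\sum_{l=0}^n\beta_l\delta_{l-1}\to0.
  \end{align}
  All error terms below may depend on $n$ and $\kappa$, but are
  uniform in the laws of the $(x_i,g_i)$ and in the objects $T$, $A$,
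  $B$, $\Gamma$ introduced along the way.

  \medskip\noindent\emph{Step 1: Reductions.}
  We may assume that each $(x_i,g_i)$ takes at most $N$ values.  To
  see this, draw $N$ independent copies $(x_i^j,g_i^j)$ of each pair
  and independent uniform indices $j_i\le N$.  Let $S^*$ be defined as
  $S$, with $G_i(u)$ replaced by
  $$
  g_i^{j_i}(u\tp x_i^{j_i})-\frac1N\sum_{j\le N}g_i^j(u\tp x_i^j).
  $$
  Given the indices and the selected copies, the mean of this is
  $1-1/N$ times a copy of $G_i(u)$.  Jensen's inequality and $S\le2N$
  give $\E e^{\lambda S}\le e^{2\lambda}\E e^{\lambda S^*}$.  Given all
  the copies, $S^*$ has the form \eqref{eq:S} with at most $N$ values
  for each pair.  A fixed design stays fixed, and smoothness is
  retained.

  Next, replace $x_i$ by $(x_i,-x_i)\in[-1,1]^P$, where $P=2p$.  Then
  $S$ is a supremum over probability vectors $u\in\Reals^P$.  Split
  such a vector into a coarse and a fine part,
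  $$
  \uc_j=\lfloor ku_j\rfloor/k,\qquad \uf=u-\uc\in[0,1/k)^P.
  $$
  There is a finite set $T$ of probability vectors such that
  \begin{align} \label{eq:T}
    S\le\max_{u\in T}\sum_{i\le N}G_i(u)+o(N\lambda),
  \end{align}
  because $\sum_iG_i$ is $2N$-Lipschitz for the $\ell_1$ norm.  In the
  smooth case we can and do take $T=\{u:\uf=0\}$.  Indeed, the
  empirical distribution $\tilde u$ of $k$ independent draws from any
  $u$ lies in this set, and for $x\in[-1,1]^P$, $x\tp\tilde u$ has
  mean $x\tp u$ and variance at most $1/k$.  By Taylor's formula, the
  mean of $\sum_iG_i(\tilde u)$ over the draws differs from
  $\sum_iG_i(u)$ by
  $O(N\lambda^{-2b}/k)=O(N\lambda^{2\alpha_n-2b})=o(N\lambda)$.

  \medskip\noindent\emph{Step 2: A nested smoothed maximum.}
  There are successively finer partitions
  $\cP_0=\{T\},\cP_1,\ldots,\cP_n$ of $T$ such that, for
  $1\le l\le n$:
  \begin{itemize}
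  \item[(i)] for every possible value $x$ of any $x_i$, both
    $x\tp\uc$ and $x\tp\uf$ have oscillation at most $\delta_l$ on
    each cell of $\cP_l$;
  \item[(ii)] $\uc$ is constant on each cell of $\cP_n$;
  \item[(iii)] $\ln|\cP_l|=O(\delta_l^{-2}I\ln N)$.
  \end{itemize}
  To construct them, view $(\uc,\uf)$ as a distribution on $2P$
  points.  The at most $2N^2$ quantities in (i) are means of
  $[-1,1]$-valued functions under it.  By Hoeffding's inequality, some
  sample of size $s_l=\lceil8\delta_l^{-2}\ln(5N^2)\rceil$ reproduces
  all of them within $\delta_l/2$.  Assign one such sample to each $u$
  and $l$; there are at most $(2P)^{s_l}$ possibilities.  Let $\cP_l$
  group the vectors with the same samples at levels $1,\ldots,l$.
  Finally, refine $\cP_n$ by $\uc$, which takes at most $(P+1)^k$
  values.

  For $A:T\to\Reals$, give each cell $C\in\cP_n$ the value
  $\Phi_C=\max_CA$.  Recursively, give each $C\in\cP_{l-1}$ the value
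  $$
  \Phi_C=\beta_l^{-1}\ln\sum_{C'\in\cP_l,\ C'\subset C}
  e^{\beta_l\Phi_{C'}},
  $$
  cells at different levels being regarded as different nodes of a
  tree.  Let $\Phi(A)$ be the value at level 0.  By (iii),
  \begin{align} \label{eq:soft}
    0\le\Phi(A)-\max_TA\le\sum_{l=1}^n\frac{\ln|\cP_l|}{\beta_l}
    =O\Bigl(\frac{N\lambda}{\ln N}\Bigr).
  \end{align}

  \medskip\noindent\emph{Step 3: An expansion with relative error.}
  For a random function $B$ on $T$, defined on a finite probability
  space $\Omega$, put $\cV(B)=\lambda^{-1}\ln\E e^{\lambda\Phi(B)}$.
  This adds to the tree a root at level $-1$, whose children are the
  points of $\Omega$.  Define a probability $\mu$ on the set of leaves
  $\Omega\times\cP_n$ as follows.  Draw $\omega$ with probability
  $\prob(\omega)e^{\lambda(\Phi(B)-\cV(B))}$.  Then, for
  $l=1,\ldots,n$, move from $C\in\cP_{l-1}$ to its child $C'$ with
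  probability $e^{\beta_l(\Phi_{C'}-\Phi_C)}$.  At the leaf
  $(\omega,C)$, let $\hat u$ be the first maximizer of $B$ on $C$, in a
  fixed ordering of $T$.  Let $\cF_{-1}$ be trivial, and let $\cF_l$ be
  generated by $\omega$ and the cell at level $l$.  Writing
  $\mu[\cdot]$ for the mean under $\mu$, define
  $$
  Q(f)=\sum_{l=0}^n(\beta_l-\beta_{l-1})\,
  \mu[\var_\mu(f\,|\,\cF_{l-1})].
  $$
  This is a nonnegative quadratic form, and $Q(f)\le\beta_n\mu[f^2]$.

  Let $\Gamma$ be another random function on $T$, defined on $\Omega$.
  Suppose that $|\Gamma|\le10$ and that $\Gamma$ has oscillation at
  most $10\delta_l$ on the cells of $\cP_l$, $l\ge1$.  At the leaf
  $(\omega,C)$ put
  $$
  \Delta_\Gamma=\max_{u\in C}\{B(u)-B(\hat u)+\Gamma(u)-\Gamma(\hat u)\}
  \in[0,10\delta_n].
  $$
  We claim that
  \begin{align} \label{eq:expand}
    \cV(B+\Gamma)-\cV(B)=\mu[\Gamma(\hat u)]+(1+O(\sqrt\tau))
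    \Bigl\{\tfrac12Q(\Gamma(\hat u))+\mu[\Delta_\Gamma]\Bigr\}.
  \end{align}

  Adding $\Gamma$ to $B$ adds $f=\Gamma(\hat u)+\Delta_\Gamma$ to the
  leaf values.  For $s\in[0,1]$, let $\psi(s)$, $\mu_s$ and $Q_s$ be
  the root value, the measure and the form obtained by adding $sf$
  instead.  The first derivative in $s$ of a node value is the
  conditional $\mu_s$-mean of $f$ given the node.  At level $l-1$, the
  second derivative is the mean of the children's second derivatives,
  plus $\beta_l$ times the variance of their first derivatives.
  Therefore $\psi'(0)=\mu[f]$ and, summing by parts,
  $$
  \psi''(s)=\sum_{l=0}^n\beta_l\,\mu_s\bigl[
  (\mu_s[f\,|\,\cF_l]-\mu_s[f\,|\,\cF_{l-1}])^2\bigr]=Q_s(f).
  $$

  At each leaf, $f$ lies between $\min_C\Gamma$ and $\max_C\Gamma$.  So
  $f$ has oscillation at most $20\delta_{l-1}$ over the leaves below a
  node at level $l-1$.  The values of this node and of its children all
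  move by amounts between the minimum and the maximum of $sf$ over
  those leaves.  Hence each transition probability from the node
  changes by a factor between $e^{-20\beta_l\delta_{l-1}}$ and
  $e^{20\beta_l\delta_{l-1}}$, and
  $e^{-20\tau}\mu\le\mu_s\le e^{20\tau}\mu$.  Since
  $\mu[\var_\mu(f\,|\,\cF)]$ is the minimum of $\mu[(f-\phi)^2]$ over
  $\cF$-measurable $\phi$, it follows that $Q_s(f)=(1+O(\tau))Q(f)$.
  Also
  $Q(\Delta_\Gamma)\le10\beta_n\delta_n\mu[\Delta_\Gamma]
  \le10\tau\mu[\Delta_\Gamma]$.  By the Cauchy--Schwarz inequality for
  $Q$,
  $$
  |Q(f)-Q(\Gamma(\hat u))|
  =O(\sqrt\tau)\{Q(\Gamma(\hat u))+\mu[\Delta_\Gamma]\}.
  $$
  Taylor's formula for $\psi$ now yields \eqref{eq:expand}.

  \medskip\noindent\emph{Step 4: Replacing one summand.}
  For nonrandom $A:T\to\Reals$, let $W_i(A)=\cV(A+\sum_{j>i}G_j)$.
  Fix $i\ge1$ and $A$, and let $\mu$, $\hat u$, $Q$ and $\Delta$ refer
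  to $B=A+\sum_{j>i}G_j$.  In this step, $\E$ integrates over
  $(x_i,g_i,\rx_i,\eta_i)$ only.  Put $t=x_i\tp\hat u$,
  $\bar t_i=\mu[t]\in[-1,1]$, and
  $$
  \Gamma_i(u)=\kappa(\rx_i\,x_i\tp\uc+\eta_i\,x_i\tp\uf)
  +\lambda\bar t_i\,x_i\tp u.
  $$
  Note that $\bar t_i$ is a function of $A$ and $x_i$.  We shall show
  that
  \begin{align} \label{eq:step}
    W_{i-1}(A)\le\E[W_i(A+\Gamma_i)-\lambda\bar t_i^{\,2}/2]
    +o(\lambda).
  \end{align}
  By (i), both $G_i$ and $\Gamma_i$ satisfy the conditions on $\Gamma$
  in Step 3.  Let $\Delta_*$ denote $\Delta_\Gamma$ for
  $\Gamma(u)=\eta_ix_i\tp u$, and let
  $D=\E\{\frac12Q(t)+\mu[\Delta_*]\}\ge0$.

  First apply \eqref{eq:expand} with $\Gamma=G_i$, on the product of
  $\Omega$ with the sample space of $(x_i,g_i)$.  As $B$ does not
  depend on $(x_i,g_i)$, the measure of Step 3 on this larger tree is
  the product of $\mu$ and the law of $(x_i,g_i)$.  So the first order
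  term vanishes.  The mean of $\Delta_{G_i}$ is at most
  $\E\mu[\Delta_*]$, by Lemma \ref{lem:replace} applied at each
  $(\omega,C)$.  The quadratic form equals
  $$
  \lambda\,\E\mu[G_i(\hat u)^2]+\sum_{l=1}^n(\beta_l-\beta_{l-1})\,
  \E\mu[\var_\mu(G_i(\hat u)\,|\,\cF_{l-1})].
  $$
  For nonrandom $u$ and $u'$,
  $$
  \E G_i(u)^2\le\E(x_i\tp u)^2,\qquad
  \E[G_i(u)-G_i(u')]^2\le\E[x_i\tp(u-u')]^2.
  $$
  A conditional variance is half the mean squared difference of two
  conditionally independent copies.  Hence the quadratic form does not
  decrease when $G_i(\hat u)$ is replaced by $t$, and it then equals
  $\E[Q(t)+\lambda\bar t_i^{\,2}]$.  Consequently,
  \begin{align} \label{eq:up}
    W_{i-1}(A)-W_i(A)\le(1+o(1))D+\lambda\E\bar t_i^{\,2}/2+o(\lambda).
  \end{align}

  Next apply \eqref{eq:expand} on $\Omega$ with $\Gamma=\Gamma_i$, for
  each value of $(x_i,\rx_i,\eta_i)$, and average.  The first order
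  term has mean $\lambda\E\bar t_i^{\,2}$.  By \eqref{eq:eta}, the mean
  of $\Gamma_i(\hat u)$ given $(x_i,\rx_i)$ is
  $(\kappa\rx_i+\lambda\bar t_i)t$.  Since $Q$ is convex,
  $\E Q(\Gamma_i(\hat u))\ge\kappa^2\E Q(t)$.  By (ii), on each cell of
  $\cP_n$, $\Gamma_i(u)$ differs by a constant from
  $(\kappa\eta_i+\lambda\bar t_i)x_i\tp u$.  As $B(u)-B(\hat u)\le0$ on
  the cell and $\kappa>1$, (i) gives
  $\Delta_{\Gamma_i}\ge\kappa\Delta_*-2\lambda\delta_n$.  Therefore
  \begin{align} \label{eq:down}
    \E W_i(A+\Gamma_i)-W_i(A)\ge(1-o(1))\kappa D
    +\lambda\E\bar t_i^{\,2}-o(\lambda).
  \end{align}
  For large $N$, the coefficient of $D$ in \eqref{eq:down} exceeds the
  one in \eqref{eq:up}.  This proves \eqref{eq:step}.

  Now let $A_0=0$ and $A_i=A_{i-1}+\Gamma_i$, where $\bar t_i$ is
  computed from $A_{i-1}$ and $x_i$.  Iterating \eqref{eq:step}, and
  using $W_N=\Phi$, \eqref{eq:T} and \eqref{eq:soft}, we obtain
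  \begin{align} \label{eq:compare}
    \lambda^{-1}\ln\E e^{\lambda S}\le
    \E\Bigl[\max_TA_N-\frac\lambda2\sum_{i\le N}\bar t_i^{\,2}\Bigr]
    +o(N\lambda).
  \end{align}

  \medskip\noindent\emph{Step 5: The comparison process.}
  We have $A_N(u)=z\tp\uc+\tilde z\tp\uf$, where
  $$
  z=\sum_{i\le N}(\kappa\rx_i+\lambda\bar t_i)x_i,\qquad
  \tilde z=\sum_{i\le N}(\kappa\eta_i+\lambda\bar t_i)x_i.
  $$
  Let $\Psi_\beta(z)=\beta^{-1}\ln\sum_{j\le P}e^{\beta z_j}$ and
  $s=\|\uf\|_1$.  Clearly $z\tp\uc\le(1-s)\Psi_\lambda(z)$.  By
  Jensen's inequality, each probability vector $w$ satisfies
  $\tilde z\tp w\le\Psi_\beta(\tilde z)+\beta^{-1}\sum_jw_j\ln w_j$.
  If $s>0$, use this with $\beta=\lambda/c_0$ and $w=\uf/s$, whose
  entries are at most $1/(ks)$.  Since $-s\ln s\le1$, we get
  \begin{align} \label{eq:split}
    \max_TA_N\le\max\Bigl\{\Psi_\lambda(z),\
    \Psi_{\lambda/c_0}(\tilde z)-\frac{c_0\ln k}{\lambda}\Bigr\}
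    +\frac{c_0}\lambda.
  \end{align}
  In the smooth case $\uf=0$ on $T$, so simply
  $\max_TA_N\le\Psi_\lambda(z)$.

  Let $\beta=\lambda/c_0$, and let $\tilde z^{(i)}$ be the $i$-th
  partial sum of $\tilde z$.  Let $\bar x_i$ be the mean of the
  coordinates of $x_i$ under weights proportional to
  $\exp(\beta\tilde z^{(i-1)}_j)$.  Their variance is at most
  $1-\bar x_i^2$.  Between $\tilde z^{(i-1)}$ and $\tilde z^{(i)}$ the
  weights change by factors $e^{O(\lambda)}$.  Taylor's formula and
  $2\bar t_i\bar x_i\le\bar t_i^{\,2}+\bar x_i^2$ give
  $$
  \Psi_\beta(\tilde z^{(i)})-\Psi_\beta(\tilde z^{(i-1)})
  \le\kappa\eta_i\bar x_i+\frac\lambda2(\bar t_i^{\,2}+\bar x_i^2)
  +\frac{\lambda\kappa^2\eta_i^2}{2c_0}(1-\bar x_i^2)+O(\lambda^2).
  $$
  Here $\eta_i$ is independent of $x_i$ and of the past, and
  $\E\eta_i^2=c_0$.  Summing over $i$,
  $$
  \Psi_{\lambda/c_0}(\tilde z)-\frac\lambda2\sum_{i\le N}\bar t_i^{\,2}
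  \le\frac{c_0\ln P}\lambda+\frac{\kappa^2N\lambda}2+O(N\lambda^2)+M_N,
  $$
  where $M_N$ is a sum of $N$ bounded martingale differences.  Thus
  $\E|M_N|=O(\sqrt N)=o(N\lambda)$.  The same argument bounds
  $\Psi_\lambda(z)$, with $\rx_i$ and 1 in place of $\eta_i$ and $c_0$.
  By \eqref{eq:compare} and \eqref{eq:split},
  $$
  \ln\E e^{\lambda S}\le\max\{\ln P,\ c_0\ln(P/k)\}+\kappa^2I+o(I),
  $$
  and in the smooth case the maximum can be replaced by $\ln P$.

  Finally, $\ln k\ge\alpha_n\ln N-\ln(2I)$ and $\alpha_n>1/2$.  If
  $p\le\sqrt N$, then $\ln(P/k)\le\ln(4I)=o(I)$.  Otherwise
  $\ln N\le2I$, and $\ln(P/k)\le\ln(p/N)+2(1-\alpha_n)I+o(I)$.  In all
  cases,
  $$
  \ln\E e^{\lambda S}\le H_c+[\kappa^2+8(1-\alpha_n)]I+o(I).
  $$
  Since $\kappa$ can be arbitrarily close to 1 and $n$ arbitrarily
  large, \eqref{eq:mgf} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
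  We draw the matrix $X=(x_{ij})$ at random, independently of the
  $g_i$, and compute $S$ with $X$ held fixed.  If the bound holds on
  average over $X$, it holds for some $X$.  We use the moderate
  deviation principle \cite[Theorem 3.7.1]{dz} in the form
  \begin{align} \label{eq:mdp}
    \ln\prob\Bigl\{\sum_{i\le N}\rx_i>\sqrt{2Ny}\Bigr\}\sim-y
    \qquad\text{if } y\to\infty,\ y=o(N).
  \end{align}
  By passing to subsequences, it is enough to treat two cases.

  First suppose $H_c=\ln p$ for all $N$.  Let $g_i(t)=\rx_it$, and let
  the $x_{ij}$ be independent symmetric signs.  The $p$ sums
  $\sum_i\rx_ix_{ij}$ are independent.  By \eqref{eq:mdp}, for large
  $N$ each exceeds $(1-\epsilon)\sqrt{2NI}$ with probability at least
  $e^{-(1-\epsilon)I}$.  So $S$ does with probability at least
  $1-\exp(-e^{\epsilon I-\ell})$.  The claim follows from
  $1-e^{-y}\ge\min(3/4,y/2)$ and $e^{\epsilon I}\to\infty$.

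  Now suppose $H_c=\frac43D>\ln p$, where $D=\ln(p/N)$, and
  $\ell/I\to\alpha\in[0,1]$.  Then $p>N^4$, so $D\to\infty$.  Fix
  $\mu,\delta\in(0,1)$ such that
  \begin{align} \label{eq:mu}
    (1-\delta)\Bigl[\mu\sqrt\alpha+\sqrt{(1-\mu^2)(1-\alpha)}\Bigr]
    >1-\epsilon,
  \end{align}
  and let $s=(1-\delta)\sqrt{6(1-\mu^2)D/N}\to0$.  Let $U_i$ be
  independent and uniform on $[-1,1]$, independent of the $\rx_i$.  Put
  $\tau_i=\mu+sU_i$ and
  $$
  g_i(t)=\rx_i\min(t,\mu-s)-|\max(t,\mu-s)-\tau_i|+s(1+U_i).
  $$
  This function is 1-Lipschitz and equals $\rx_it$ for $t\le\mu-s$.
  For $|y|\le1$, $\E g_i(\mu+sy)=s(1-y^2)/2$.  Hence the centered
  function $t\mapsto g_i(t)-\E g_i(t)$, which is 2-Lipschitz, takes at
  $t=\tau_i$ the value
  \begin{align} \label{eq:peak}
    (\mu-s)\rx_i+s(1+U_i)^2/2.
  \end{align}

  We next find $u$ with $x_i\tp u$ close to $\tau_i$.  Let the columns
  $V_j$ of $X$ be independent with law $\nu$, the product measure on
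  $\{-1,1\}^N$ with all means equal to $\mu$.  Let $\nu_U$ be the
  product measure with means $\tau_i$, and let $\pi=d\nu_U/d\nu$.
  Under $\nu_U$, $\ln\pi$ is a sum of independent terms, with total
  variance $O(Ns^2)=O(D)$ and mean
  $$
  (1+O(s))\sum_{i\le N}\frac{s^2U_i^2}{2(1-\mu^2)}
  =[(1-\delta)^2+o_P(1)]D.
  $$
  By Chebyshev's inequality, $\nu_U\{\pi\le p/N\}\to1$ in probability.
  Define
  $$
  w_j=p^{-1}\pi(V_j)\,\mathbf 1\{\pi(V_j)\le p/N\}\in[0,1/N].
  $$
  Given $U=(U_i)$, the $w_j$ are independent, their sum has mean
  $\nu_U\{\pi\le p/N\}$, and $\sum_j\E(w_j^2\,|\,U)\le1/N$.  Thus
  $\sum_jw_j\to1$ in probability.  Also, given $U$, the sum
  $e_i=\sum_jw_j(x_{ij}-\tau_i)$ has variance at most $4/N$ and mean
  $$
  \bar e_i=\int(y_i-\tau_i)\,\mathbf 1\{\pi(y)\le p/N\}\,\nu_U(dy).
  $$
  The functions $y_i-\tau_i$ are orthogonal in $L^2(\nu_U)$ and have
  norms at most 1, so $\sum_i\bar e_i^{\,2}\le1$ by Bessel's
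  inequality.  It follows that $\E\sum_i|e_i|\le3\sqrt N$.  With
  $u=w/\sum_jw_j$, and $u=0$ if $w=0$, we conclude that
  $\sum_i|x_i\tp u-\tau_i|=O_P(\sqrt N)$.

  Since $\E(1+U_i)^2/2=2/3$ and
  $\frac23Ns=(1-\delta)\sqrt{2N(1-\mu^2)H_c}$, \eqref{eq:peak} gives
  $$
  S\ge(\mu-s)\sum_{i\le N}\rx_i+(1-\delta)\sqrt{2N(1-\mu^2)H_c}-\zeta,
  $$
  where $\zeta=o_P(\sqrt{NI})$ depends only on $(X,U)$.  If $\alpha=0$,
  then $\sum_i\rx_i=o_P(\sqrt{NI})$ and \eqref{eq:mu} show that
  $S>(1-\epsilon)\sqrt{2NI}$ with probability tending to 1.  If
  $\alpha>0$, then $\ell\to\infty$.  By \eqref{eq:mdp}, the event
  $\sum_i\rx_i>(1-\delta)\sqrt{2N\ell}$ has probability at least
  $4e^{-\ell}$ for large $N$.  It is independent of $\zeta$, so
  \eqref{eq:mu} shows that $S>(1-\epsilon)\sqrt{2NI}$ with probability
  at least $3e^{-\ell}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bp} J.~Beyhum and F.~Portier.  High-dimensional nonconvex
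  lasso-type $M$-estimators.  arXiv:2204.05792, 2022.

\bibitem{brt} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
  Simultaneous analysis of Lasso and Dantzig selector.
  \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{bd} M.~Bou\'e and P.~Dupuis.  A variational representation
  for certain functionals of Brownian motion.  \emph{Ann. Probab.},
  26:1641--1659, 1998.

\bibitem{chatterjee} S.~Chatterjee.  A simple invariance theorem.
  arXiv:math/0508213, 2005.

\bibitem{cd} S.~Chatterjee and P.~Diaconis.  The sample size required
  in importance sampling.  \emph{Ann. Appl. Probab.}, 28:1099--1135,
  2018.

\bibitem{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato.  Gaussian
  approximation of suprema of empirical processes.
  \emph{Ann. Statist.}, 42:1564--1597, 2014.

\bibitem{chi:a} Z.~Chi.  A local stochastic Lipschitz condition with
  application to Lasso for high dimensional generalized linear models.
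  arXiv:1009.1052, 2010.

\bibitem{chi:b} Z.~Chi.  Stochastic Lipschitz continuity for high
  dimensional Lasso with multiple linear covariate structures or
  hidden linear covariates.  arXiv:1011.1384, 2010.

\bibitem{dz} A.~Dembo and O.~Zeitouni.  \emph{Large Deviations
  Techniques and Applications}.  Springer, second edition, 1998.

\bibitem{gg} P.~Gaillard and S.~Gerchinovitz.  A chaining algorithm
  for online nonparametric regression.  In \emph{Conference on
  Learning Theory}, 2015.

\bibitem{glasser} G.~J. Glasser.  Variance formulas for the mean
  difference and coefficient of concentration.
  \emph{J. Amer. Statist. Assoc.}, 57:648--654, 1962.

\bibitem{guerra} F.~Guerra.  Broken replica symmetry bounds in the
  mean field spin glass model.  \emph{Comm. Math. Phys.}, 233:1--12,
  2003.

\bibitem{kst} S.~M. Kakade, K.~Sridharan, and A.~Tewari.  On the
  complexity of linear prediction: risk bounds, margin bounds, and
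  regularization.  In \emph{Advances in Neural Information Processing
  Systems 21}, 2008.

\bibitem{kc} E.~M. Khribch and B.-E. Ch\'erief-Abdellatif.  Convex
  order under a tail envelope.  arXiv:2612.04017, 2026.

\bibitem{lt} M.~Ledoux and M.~Talagrand.  \emph{Probability in Banach
  Spaces}.  Springer, 1991.

\bibitem{mbm} S.~Mei, Y.~Bai, and A.~Montanari.  The landscape of
  empirical risk for nonconvex losses.  \emph{Ann. Statist.},
  46:2747--2774, 2018.

\bibitem{pisier} G.~Pisier.  Remarques sur un r\'esultat non publi\'e
  de B.~Maurey.  In \emph{S\'eminaire d'Analyse Fonctionnelle
  1980--1981}.  \'Ecole Polytechnique, 1981.

\bibitem{vdg} S.~van de Geer.  Generic chaining and the
  $\ell_1$-penalty.  \emph{J. Statist. Plann. Inference},
  143:1001--1012, 2013.
\end{thebibliography}

\end{document}
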